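# THE REFLEXIVE BANACH SPACES THAT CAN BE RENORMED TO CARRY A CONTINUOUS CONICAL SPECTRAL RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonzero real reflexive Banach space can be renormed to carry a continuous resolution of the identity by Zarantonello's conical projectors if and only if it has a complemented subspace isomorphic to $\ell_2$. The resolution can then be chosen irreducible, with a functional calculus for bounded nonnegative functions. The norms admitting an infinite resolution are nevertheless nowhere dense. For $1<p<\infty$, $p\ne2$, the space $L_p[0,1]$ has a continuous resolution after renorming. It has none in its own norm, and none by linear subspaces in any equivalent norm.

## EXPLANATION

A selfadjoint operator is an integral with respect to a family of orthogonal projectors increasing from zero to the identity. Zarantonello showed that in Hilbert space the subspaces may be replaced by convex cones, and he asked whether this "spectral synthesis" can be carried out in other reflexive spaces.

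We determine the spaces in which it can be done along an infinite family, if an equivalent norm is allowed. One infinite dimensional Hilbertian direct summand is necessary, and it is also sufficient. Nothing is required of the other summand, because cones can spread it evenly over the whole spectrum. The projectors that do this are computed by solving one equation in one real unknown.

---

Zarantonello developed the spectral theory of conical projectors in Hilbert space in [12]. In [13] he defined projectors in a reflexive Banach space $X$, as mappings from $X^*$ into $X$, in order to learn how far that theory reaches. He left the matter undecided. He expected that an increasing family of projectors would force much Hilbertian structure on $X$, so that a typical space would leave the theory little room.

This paper identifies that structure, up to isomorphism, for infinite families that reach the projector on the whole space. It is one complemented copy of $\ell_2$ (Theorem 1). The main step is an explicit conical spectral measure on $L_2\oplus_2Y$, where $Y$ is an arbitrary reflexive space. As to individual norms, the expectation is confirmed: those admitting such a family form a nowhere dense set.

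The projectors of [13], composed with the duality mapping, are now known as generalized projections, following Alber [1]. Moreau's decomposition along two polar cones [11] has been extended to reflexive spaces; see Combettes and Reyes [6] and their references. Those decompositions have two terms, of different kinds. Finite sums of projectors in Hilbert space are studied by Bauschke, Bui and Wang [3].

Closest to our subject is the linear theory of $L^2$-projections [4], which supplies continuous resolutions in spaces such as $L_2([0,1];Y)$. We show that linear resolutions do not suffice for our theorem, since no renorming of $L_p$, $p\neq2$, has a continuous one. Our continuous resolutions have no nontrivial reducing subspace, and so are not obtained by applying Moreau's decomposition fibrewise in a direct integral. I know of no earlier example of this, even in Hilbert space.

## §1. Resolutions and spectral measures

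Throughout, $X\neq\{0\}$ is a real reflexive Banach space and $J$ is its duality mapping. The quantity
$$G(x^*,x)=\tfrac12\|x^*\|^2+\tfrac12\|x\|^2-\langle x^*,x\rangle$$
is nonnegative, and vanishes exactly when $x^*\in Jx$. The sets $Jx$ and $J^{-1}x^*$ are nonempty, bounded, closed and convex. Mappings may be multivalued, and their values are added as sets. A *cone* is a closed convex cone with vertex $0$.

The projector $P_C$ on a cone $C$ assigns to $x^*$ the set of points minimizing $G(x^*,\cdot)$ over $C$. Thus $P_X=J^{-1}$ plays the part of the identity. Put
$$p_C(x^*)=\sup\{\langle x^*,x\rangle : x\in C,\ \|x\|\le1\}.$$
This function is sublinear and determines $C$. By [13, (14) and (16)],
$$P_Cx^*=\{x\in C:\langle x^*,x\rangle=\|x\|^2=p_C(x^*)^2\}=\partial(\tfrac12p_C^2)(x^*).\tag{1}$$
By [13, Theorem 11],
$$P_C=\sum_1^nP_{C_i}\iff p_C^2=\sum_1^np_{C_i}^2,\qquad\text{and then } C=\sum_1^nC_i.\tag{2}$$
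If $x\in C_j$ and $x^*\in Jx$, then $p_{C_j}(x^*)=\|x^*\|$. Hence, when $J^{-1}=\sum P_{C_i}$,
$$p_{C_i}(x^*)=0\qquad\text{for } x^*\in JC_j,\ i\ne j.\tag{3}$$

As in [13], we write $P_C\le P_D$ if $P_D=P_C+P_E$ for some cone $E$. We never assume that this relation is transitive.

**Definition 1.** A *resolution* is a set of conical projectors which contains $J^{-1}$ and in which any two members are comparable. A *continuous resolution* is a family $(P_{C_\lambda})_{0\le\lambda\le1}$ such that $C_0=\{0\}$, $C_1=X$, $P_{C_\lambda}\le P_{C_\mu}$ for $\lambda\le\mu$, and $\lambda\mapsto p_{C_\lambda}(x^*)$ is continuous for every $x^*$.

**Definition 2.** A *spectral measure* on a measurable space $(\Omega,\Sigma)$ assigns to each $\Delta\in\Sigma$ a conical projector $P(\Delta)=P_{C(\Delta)}$ in such a way that:

1. $P(\Omega)=J^{-1}$, and $P(\Delta\cup\Delta')=P(\Delta)+P(\Delta')$ for disjoint $\Delta,\Delta'$.
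2. For each $x^*$, the set function $\mu_{x^*}(\Delta)=p_{C(\Delta)}(x^*)^2$ is countably additive.
3. If $\Delta_1,\dots,\Delta_n$ are disjoint, $x_i\in C(\Delta_i)$ and $\|\sum x_i\|^2=\sum\|x_i\|^2$, then $\|\sum\alpha_ix_i\|^2=\sum\alpha_i^2\|x_i\|^2$ for all $\alpha_i\ge0$.

These conditions provide, for the cones $C(\Delta)$, what [13, §3] names as the needs of a spectral theory: a consistent order, orthogonality of subfamilies, and homogeneity of orthogonality.

**Definition 3.** A closed subspace $M$, with annihilator $M^\perp\subset X^*$, *reduces* $P$ if $P(\Delta)JM\subset M$ and $JP(\Delta)M^\perp\subset M^\perp$ for all $\Delta$. If only $\{0\}$ and $X$ do so, $P$ is *irreducible*.

In Hilbert space, $M$ reduces $P$ when $M$ and its orthogonal complement are both invariant.

**Theorem 1.** *The following are equivalent.*

(a) *In some equivalent norm, $X$ has an infinite resolution.*

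(b) *In some equivalent norm, $X$ has a continuous resolution.*

(c) *$X$ has an equivalent norm, with $J$ single valued and bijective, in which the following holds. For every probability space $(\Omega,\Sigma,\nu)$ with $L_2(\nu)$ separable, there is a spectral measure that vanishes exactly on the $\nu$-null sets and is irreducible if $\nu$ has no atoms.*

(d) *$X$ has a complemented subspace isomorphic to $\ell_2$.*

The proof occupies §2 and §3.

## §2. A spectral measure on $L_2\oplus_2Y$

Let $(\Omega,\Sigma,\nu)$ be any probability space. Let $L=L_2(\nu)$, with scalar product $(\cdot,\cdot)$, and write $\bar\varphi=\int\varphi\,d\nu$. Let $Y$ be any reflexive space, possibly $\{0\}$. In this section
$$X=L\oplus_2Y,\qquad X^*=L\oplus_2Y^*.$$
We regard $L$ as a subspace of both. For $u$ in either space, $u_0$ denotes its component in $L$. For $\varphi\in L$ we put
$$w_u=u_0+\tfrac12\|u\|^2\in L,\qquad [\varphi,u]=\varphi+\bar\varphi\,u,$$
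numbers being identified with constant functions. The pair $(\varphi,u)$ is *admissible* if, almost everywhere,
$$\varphi\ge0,\qquad w_u\le0,\qquad \varphi\,w_u=0 .$$

The duality mapping acts componentwise and is the identity on $L$. Therefore
$$u^*\in Ju\ \Rightarrow\ w_{u^*}=w_u,\qquad\text{and}\qquad J[\varphi,u]=[\varphi,Ju]\quad(\varphi\ge0).\tag{4}$$
Since $J^{-1}u^*$ is convex, we also have
$$[\varphi,J^{-1}u^*]+[\psi,J^{-1}u^*]=[\varphi+\psi,J^{-1}u^*]\qquad(\varphi,\psi\ge0).\tag{5}$$

**Lemma 1.** *If $(\varphi,u)$ is admissible, then $\|[\varphi,u]\|=\|\varphi\|$. Every $x\neq0$ equals $[\varphi,u]$ for exactly one admissible pair. In this pair $\varphi=(x_0+r)^+$, where $r$ is the unique real solution of*
$$\|(x_0+r)^+\|=\|x\|.\tag{6}$$
*The same holds in $X^*$.*

*Proof.* For arbitrary $\varphi\in L$ and $u\in X$,
$$\|[\varphi,u]\|^2=\|\varphi\|^2+2\bar\varphi(\varphi,u_0)+\bar\varphi^2\|u\|^2=\|\varphi\|^2+2\bar\varphi\,(\varphi,w_u).\tag{7}$$
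This gives the first assertion.

Let $x\ne0$. The left side of (6) is continuous and nondecreasing in $r$, and strictly increasing where it is positive. It is at most $\|x\|$ at $r=0$ and tends to infinity with $r$. So (6) has exactly one solution.

Suppose $x=[\varphi,u]$ with $(\varphi,u)$ admissible. Then $x_0+\frac12\bar\varphi\|u\|^2=\varphi+\bar\varphi w_u$, and the positive part of this function is $\varphi$. As $\|\varphi\|=\|x\|$, the number $\frac12\bar\varphi\|u\|^2$ solves (6). This determines $\varphi$, and then $u=(x-\varphi)/\bar\varphi$.

Conversely, let $r$ solve (6), and put $\varphi=(x_0+r)^+$ and $u=(x-\varphi)/\bar\varphi$. From $(\varphi,x_0+r)=\|\varphi\|^2=\|x\|^2$ we get
$$\|x-\varphi\|^2=\|x\|^2-2(\varphi,x_0)+\|\varphi\|^2=2r\bar\varphi .$$
Thus $\frac12\|u\|^2=r/\bar\varphi$, and $w_u=(x_0+r-\varphi)/\bar\varphi=\min(x_0+r,0)/\bar\varphi$. The pair is admissible. Q.E.D.

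We write $\varphi_x$ for the function attached to $x$, and we attach the pair $(0,0)$ to $x=0$. From now on, when a vector is introduced as $[\varphi,u]$, the pair is the one attached to it.

**Lemma 2.** *Let $(\varphi,u^*)\in L\times X^*$ and $(\psi,u)\in L\times X$ be admissible. Then*
$$\langle[\varphi,u^*],[\psi,u]\rangle\le(\varphi,\psi).\tag{8}$$
*Equality holds if $u^*\in Ju$. When $\varphi\ne0$ and $\psi\neq0$, it holds only then.*

*Proof.* Expanding the pairing gives
$$\langle[\varphi,u^*],[\psi,u]\rangle=(\varphi,\psi)+\bar\psi\,(\varphi,w_u)+\bar\varphi\,(\psi,w_{u^*})-\bar\varphi\,\bar\psi\,G(u^*,u).$$
The last three terms are nonpositive. If $u^*\in Ju$, they vanish by (4) and admissibility. If they vanish and $\bar\varphi\bar\psi>0$, then $G(u^*,u)=0$. Q.E.D.

**Theorem 2.** *The sets*
$$C(\Delta)=\{x\in X:\varphi_x=0\text{ a.e. outside }\Delta\}$$
*are cones, and their projectors form a spectral measure vanishing exactly on the $\nu$-null sets. For $x^*=[\varphi,u^*]$,*
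$$P(\Delta)x^*=[1_\Delta\varphi,\,J^{-1}u^*],\qquad \mu_{x^*}(\Delta)=\int_\Delta\varphi^2\,d\nu.\tag{9}$$

*Proof.* We claim that
$$C(\Delta)=\{x:\langle z^*,x\rangle\le0\text{ for all }z^*\text{ with }\varphi_{z^*}=0\text{ a.e. on }\Delta\}.$$
The inclusion from left to right follows from (8). Let $x=[\psi,u]$ belong to the right side, and choose $v^*\in Ju$. The pair $(1_{\Omega\setminus\Delta}\psi,v^*)$ is admissible by (4), so Lemma 2 gives
$$0\ge\langle[1_{\Omega\setminus\Delta}\psi,v^*],x\rangle=\|1_{\Omega\setminus\Delta}\psi\|^2 .$$
This proves the claim, and shows that $C(\Delta)$ is a cone.

Now let $x^*=[\varphi,u^*]$ and $x=[\psi,u]\in C(\Delta)$. By the two lemmas,
$$\tfrac12\|x\|^2-\langle x^*,x\rangle\ \ge\ \tfrac12\|\psi\|^2-(\varphi,\psi)\ =\ \tfrac12\|\psi-1_\Delta\varphi\|^2-\tfrac12\|1_\Delta\varphi\|^2 .$$
The value $-\frac12\|1_\Delta\varphi\|^2$ is attained exactly when $\psi=1_\Delta\varphi$ and, unless this function is zero, $u\in J^{-1}u^*$. All pairs $(1_\Delta\varphi,u)$ with $u\in J^{-1}u^*$ are admissible by (4). This proves (9).

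Condition 1 of Definition 2 follows from $C(\Omega)=X$ and (5), and condition 2 follows from (9). For the constant function $x^*=1$ we have $\mu_{x^*}=\nu$. Together with (9), this identifies the null sets.

For condition 3 we may assume that all the $x_i=[\psi_i,u_i]$ are nonzero. Let $x=\sum x_i$ and $x^*=[\varphi,u^*]\in Jx$. The $\psi_i$ have disjoint supports, so the hypothesis reads $\|\sum\psi_i\|=\|x\|$. Also $\|\varphi\|=\|x\|$. Thus
$$\|x\|^2=\sum\langle x^*,x_i\rangle\le\Big(\varphi,\sum\psi_i\Big)\le\|x\|^2 .$$
By Lemma 2, every $u_i$ lies in $J^{-1}u^*$. By (5), $\sum\alpha_ix_i=[\sum\alpha_i\psi_i,u]$ for some $u\in J^{-1}u^*$. This pair is admissible, because $w_u=w_{u^*}=w_{u_i}$ for every $i$. Lemma 1 now gives $\|\sum\alpha_ix_i\|^2=\sum\alpha_i^2\|x_i\|^2$. Q.E.D.

Observe that $\varphi_{y^*}$ is the constant $\|y^*\|$ when $y^*\in Y^*$. So all unit vectors of $Y^*$ have the same spectral distribution, namely $\nu$.

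We can now carry out the synthesis. For a bounded measurable $f\ge0$ and $x^*=[\varphi,u^*]$, put
$$T_fx^*=[f\varphi,\,J^{-1}u^*].$$
If $f=\sum\alpha_i1_{\Delta_i}$ with $\alpha_i\ge0$, then $T_f=\sum\alpha_iP(\Delta_i)$ by (5). By (7), the Hausdorff distance between $T_fx^*$ and $T_gx^*$ is at most $\|(f-g)\varphi\|\le\|f-g\|_\infty\|x^*\|$. Hence $T_f=\int f\,dP$, and the approximating sums converge uniformly on bounded sets.

**Theorem 3.** *Let $f,g\ge0$ be bounded and measurable.*

(a) *Every $x\in T_fx^*$ satisfies $\langle x^*,x\rangle=\int f\,d\mu_{x^*}$ and $\|x\|^2=\int f^2d\mu_{x^*}$.*

(b) *$T_{f+g}=T_f+T_g$ and $T_{fg}\subset T_fJT_g$. The inclusion is an equality if $J^{-1}$ is single valued.*

(c) *$T_f$ is the subdifferential of the continuous convex function $F_f(x^*)=\frac12\int f\,d\mu_{x^*}$.*

*Proof.* Part (a) follows from the two lemmas, and additivity follows from (5). By (4),
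$$T_fJT_gx^*=[fg\varphi,\,J^{-1}JJ^{-1}u^*],$$
which gives the rest of (b).

Let $x\in T_fx^*$. For every $z^*$, (8) gives
$$\langle z^*,x\rangle\le(\varphi_{z^*},f\varphi)\le F_f(z^*)+F_f(x^*),$$
while $\langle x^*,x\rangle=2F_f(x^*)$. So $x$ is a subgradient of $F_f$ at $x^*$. Having subgradients everywhere, $F_f$ is convex. Being bounded on bounded sets, it is continuous.

Conversely, let $x\in\partial F_f(x^*)$ and $c=\sup f$. Since $F_f+F_{c-f}=\frac c2\|\cdot\|^2$,
$$x+T_{c-f}x^*\subset cJ^{-1}x^*=T_fx^*+T_{c-f}x^* .$$
The sets $T_fx^*$ and $T_{c-f}x^*$ are nonempty, bounded, closed and convex. Comparing support functions gives $x\in T_fx^*$. Q.E.D.

**Theorem 4.** *If $\nu$ has no atoms, the spectral measure of Theorem 2 is irreducible.*

*Proof.* Suppose $M$ reduces $P$ and $\{0\}\ne M\ne X$. Fix a nonzero $x^*=[\varphi,u^*]\in M^\perp$, and take a nonzero $x=[\psi,u]\in M$. As $\nu$ has no atoms, there are disjoint sets $\Delta,\Delta'$ with $1_\Delta\varphi\ne0$ and $1_{\Delta'}\psi\neq0$. By (4) and (9),
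$$[1_\Delta\varphi,u^*]\in JP(\Delta)x^*\subset M^\perp,\qquad [1_{\Delta'}\psi,u]\in P(\Delta')Jx\subset M .$$
The pairing of these two vectors is $0=(1_\Delta\varphi,1_{\Delta'}\psi)$. So Lemma 2 gives $u\in J^{-1}u^*$.

The same argument applies to $-x=[\psi',u']$. By (5), $0=x+(-x)=[\psi+\psi',u'']$ for some $u''\in J^{-1}u^*$, and this pair is admissible by (4). Lemma 1 gives $\psi+\psi'=0$, which is impossible. Q.E.D.

## §3. What a resolution requires of the space

We return to an arbitrary reflexive $X$. Here we use only Definition 1, and assume no homogeneity of orthogonality.

**Theorem 5.** *If $X$ has an infinite resolution, there are weakly null sequences of unit vectors $e_n\in X$ and $e_n^*\in Je_n$ such that, for all $x\in X$, $x^*\in X^*$ and real $t$,*
$$\lim_n\|x+te_n\|^2=\|x\|^2+t^2,\qquad\lim_n\|x^*+te_n^*\|^2=\|x^*\|^2+t^2.\tag{10}$$

*Proof.* By (2), $P_C\le P_D$ implies $C\subset D$. The cones of the resolution therefore form an infinite chain under inclusion, which contains a strictly monotone sequence $C_1,C_2,\dots$.

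Let $A_n$ be the smaller of $C_n$ and $C_{n+1}$. Comparing it with the larger, and the larger with $X$, we obtain cones $D_n\ne\{0\}$ and $B_n$ with
$$J^{-1}=P_{A_n}+P_{D_n}+P_{B_n},\qquad p_{D_n}^2=\big|p_{C_{n+1}}^2-p_{C_n}^2\big| .$$
The sequence $p_{C_n}(x^*)$ is monotone and bounded. Hence $p_{D_n}(x^*)\to0$ for every $x^*$.

Choose a unit vector $e_n\in D_n$ and $e_n^*\in Je_n$. Then $p_{D_n}(e_n^*)=1$, and (3) gives $p_{A_n}(e_n^*)=p_{B_n}(e_n^*)=0$.

Fix $x$ and $x^*\in Jx$. Either of the two may be prescribed arbitrarily. Put $\varepsilon_n=p_{D_n}(x^*)$, and write $x=a_n+d_n+b_n$ with the terms in $P_{A_n}x^*$, $P_{D_n}x^*$ and $P_{B_n}x^*$ respectively. By (1) and (2),
$$\|d_n\|=\varepsilon_n,\qquad\|a_n\|^2+\|d_n\|^2+\|b_n\|^2=\|x\|^2 .$$
We have $\langle x^*,e_n\rangle\le\varepsilon_n$ and $\langle e_n^*,x\rangle\le\langle e_n^*,d_n\rangle\le\varepsilon_n$. Applying this also to $-x$ and $-x^*$, we see that both sequences are weakly null.

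Let $t\ge0$. By (2) and sublinearity,
$$\|x^*+te_n^*\|^2\le p_{A_n}(x^*)^2+(\varepsilon_n+t)^2+p_{B_n}(x^*)^2=\|x\|^2+2t\varepsilon_n+t^2 .$$
For any $z^*$, (2) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\langle z^*,x+te_n\rangle&\le p_{A_n}(z^*)\|a_n\|+p_{D_n}(z^*)(\varepsilon_n+t)+p_{B_n}(z^*)\|b_n\|\\&\le\|z^*\|\,(\|x\|^2+2t\varepsilon_n+t^2)^{1/2}.\end{aligned}$$
So both sequences in (10) have upper limit at most $\|x\|^2+t^2$. On the other hand,
$$\|x^*+te_n^*\|\,\|x+te_n\|\ge\langle x^*+te_n^*,x+te_n\rangle\to\|x\|^2+t^2 .$$
This proves (10) for $t\ge0$. For $t<0$, change the signs of $x$ and $x^*$. Q.E.D.

Limits such as (10) are types in the sense of Krivine and Maurey [8]. The extraction in the next proof is the customary one.

**Corollary 1.** *If $X$ has an infinite resolution, then for every $K>1$ there are bounded linear operators $U:\ell_2\to X$ and $W:X\to\ell_2$ with $WU=I$ and $\|U\|\,\|W\|\le K$.*

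*Proof.* Take $0<\varepsilon<1$ and $\eta_k>0$ with $\prod(1+\eta_k)\le1+\varepsilon$. By equicontinuity, the limits (10) are uniform when $(x,t)$ and $(x^*,t)$ range over bounded finite dimensional sets. We can therefore pass inductively to a subsequence such that
$$\|x+te_k\|^2\le(1+\eta_k)(\|x\|^2+t^2)\qquad(x\in\operatorname{span}\{e_j:j<k\},\ t\in\mathbb R),$$
the same holds for the $e_k^*$, and $|\langle e_j^*,e_k\rangle|\le\varepsilon2^{-j-k}$ for $j\ne k$.

Then $Ua=\sum a_ke_k$ and $Va=\sum a_ke_k^*$ define operators on $\ell_2$ of norm at most $\sqrt{1+\varepsilon}$, and $\|V^*U-I\|\le\varepsilon$. With $W=(V^*U)^{-1}V^*$ we get $WU=I$ and $\|U\|\|W\|\le(1+\varepsilon)/(1-\varepsilon)$. Q.E.D.

**Corollary 2.** *Give the set of equivalent norms on $X$ the topology of uniform convergence on bounded sets. Then the norms admitting an infinite resolution form a nowhere dense set.*

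*Proof.* Given an equivalent norm $\|\cdot\|$ and $\delta>0$, choose a unit vector $z$ and $z^*\in Jz$. The norm
$$|x|=\max\{\|x\|,\ (1+\delta)|\langle z^*,x\rangle|\}$$
lies between $\|\cdot\|$ and $(1+\delta)\|\cdot\|$.

Suppose that a norm $N$ admits an infinite resolution, and that $(1-\varepsilon)|\cdot|\le N\le(1+\varepsilon)|\cdot|$ with $\varepsilon\le\frac12$. Let $(e_n)$ be the sequence given by Theorem 5 for $N$. It is weakly null and $\|e_n\|\le2$. Hence $|z+\frac\delta2e_n|\to1+\delta=|z|$. By (10),
$$(1-\varepsilon)^2(1+\delta)^2+\delta^2/4\le(1+\varepsilon)^2(1+\delta)^2 .$$
This fails for small $\varepsilon$. So $|\cdot|$ has a neighborhood in which no norm admits an infinite resolution. Q.E.D.

*Proof of Theorem 1.* (a) implies (d) by Corollary 1, since $UW$ is a projection onto $U\ell_2$.

Assume (d), so that $X$ is isomorphic to $\ell_2\oplus Z$ with $Z$ reflexive. By the theorems of Lindenstrauss [9] and Asplund [2], $Z$ can be renormed so that $Z$ and $Z^*$ are both strictly convex. Give $X$ the norm of $\ell_2\oplus_2Z$. Its duality mapping is then single valued and bijective. If $L_2(\nu)$ is separable, this space is isometric to $L_2(\nu)\oplus_2Y$ with $Y=\ell_2\oplus_2Z$. Theorems 2 and 4 give (c).

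Given (c), take Lebesgue measure on $[0,1]$ and put $C_\lambda=C([0,\lambda])$. This gives (b). Finally, a continuous resolution is infinite because $X\ne\{0\}$, so (b) implies (a). Q.E.D.

## §4. The spaces $\ell_p$ and $L_p$

These spaces show that neither the renorming nor the use of cones can be dispensed with in Theorem 1. We use two classical facts [10, §§2.b, 2.c]. The Rademacher functions span a complemented copy of $\ell_2$ in $L_p=L_p[0,1]$ for $1<p<\infty$. Every bounded operator from $\ell_p$ to $\ell_q$ is compact when $1\le q<p<\infty$ (Pitt's theorem). Part (c) below uses the disjointness method of Kadec and Pełczyński [7].

**Theorem 6.** *Let $1<p<\infty$ and $p\ne2$.*

(a) *$L_p$ has a continuous resolution in some equivalent norm. The space $\ell_p$ has no infinite resolution in any equivalent norm.*

(b) *$L_p$ has no infinite resolution in its own norm.*

(c) *In no equivalent norm does $L_p$ have a continuous resolution whose cones are all linear subspaces.*

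*Proof.* Part (a) follows from Theorem 1 and the two facts just quoted.

(b) Suppose that $(e_n)$ is as in Theorem 5. Divide $[0,1]$ into $l$ equal intervals. One of them, $S$, satisfies $\|1_Se_n\|_p\le l^{-1/p}$ for infinitely many $n$. Let $x$ be a unit vector supported in $S$. For these $n$, the number $\|x+e_n\|_p$ differs from $2^{1/p}$ by at most $2l^{-1/p}$. By (10), $|2^{1/2}-2^{1/p}|\le2l^{-1/p}$ for every $l$, which is false.

(c) Suppose that the norm $N$ has such a resolution. For an interval $I$ with endpoints $\lambda\le\mu$, let $C(I)$ be the cone with $p_{C(I)}^2=p_{C_\mu}^2-p_{C_\lambda}^2$. This function is even, so $C(I)$ is a subspace.

For a partition of $[0,1]$ into intervals $I_k$, (2) gives $J^{-1}=\sum P_{C(I_k)}$ and $L_p=\sum C(I_k)$. The last sum is direct, because by (3) the functionals in $JC(I_j)$ annihilate the other summands. Let $E(I_k)$ be the associated linear projections. By (2), $C(I\cup I')=C(I)+C(I')$ for adjacent intervals, so $E(I)$ depends only on $I$.

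If $x^*\in Jx$, then $E(I)x\in P_{C(I)}x^*$. Consequently $E(I)E(I')=0$ for nonoverlapping intervals, and
$$N(E(I)x)^2=m_x(I),\tag{11}$$
where $m_x$ is an atomless measure on $[0,1]$ of total mass $N(x)^2$. The adjoint projections have the same properties in the dual norm, since the dual norm of $E(I)^*x^*$ is $p_{C(I)}(x^*)$. We use only these properties, so we may assume $p>2$.

Let $K^{-1}\|\cdot\|_p\le N\le K\|\cdot\|_p$. Take disjointly supported functions $h_n$ with $N(h_n)=1$. After passing to a subsequence, the probability measures $m_{h_n}$ converge weakly to a probability measure $m$.

*Case 1: $m(\{s\})>2\alpha>0$ for some $s$.* Start with $r_1=1$. Given $r_k$, choose $n_k$, larger than the earlier indices, such that $\{t:|t-s|<r_k\}$ has $m_{h_{n_k}}$-mass greater than $2\alpha$. As this measure has no atoms, the same is true of $\{t:r_{k+1}<|t-s|<r_k\}$ for some $0<r_{k+1}<r_k$. We thus obtain disjoint intervals $I_k$ with $m_{h_{n_k}}(I_k)>\alpha$.

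Put $z=\sum_1^l\pm h_{n_k}$ and average over all signs. By (11) and convexity,
$$\operatorname{Av}N(z)^2\ge\sum_1^l\operatorname{Av}N(E(I_k)z)^2\ge\sum_1^lN(E(I_k)h_{n_k})^2\ge l\alpha .$$
But $N(z)\le K^2l^{1/p}$, which is a contradiction for large $l$.

*Case 2: $m$ has no atoms.* Divide $[0,1]$ into intervals $I_1,\dots,I_l$ of $m$-mass $1/l$. For each $k$, $N(E(I_k)h_n)^2\to1/l$.

The operator $a\mapsto E(I_k)\sum a_nh_n$ is bounded from $\ell_p$ into $L_2$, hence compact. So $E(I_k)h_n\to0$ in $L_2$, and therefore in measure. If $(g_n)$ is bounded in $L_p$ and tends to zero in measure, then $\|g+g_n\|_p^p-\|g_n\|_p^p\to\|g\|_p^p$ for every $g\in L_p$ [5]. We can thus choose $n_1,\dots,n_l$ successively so that $z=\sum_kE(I_k)h_{n_k}$ satisfies
$$\|z\|_p^p\le2K^pl^{1-p/2},\qquad N(z)^2=\sum_kN(E(I_k)h_{n_k})^2\ge\tfrac12 .$$
For large $l$ this contradicts $N\le K\|\cdot\|_p$. Q.E.D.

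## §5. Conclusion and comments

The construction of §2 has a classical geometric source. When $Y$ is a Hilbert space, the nonzero points of $\{u:w_u\le0\}$ form the image of the translated orthant $\{v:v_0\le-\frac12\}$ under inversion in the unit sphere. For admissible pairs with $u\ne0$, the vector $[\varphi,u]$ is the reflection of $\varphi$ in the hyperplane orthogonal to $u$. Inversion preserves right angles, and this is why the pieces $P(\Delta)x^*$ are orthogonal. For a measure with two equal atoms one recovers Moreau's decomposition along a circular cone and its opposite. In Banach space the function $G$ takes the place of half the squared distance, and this is all that Lemma 2 needs.

Unlike a linear spectral measure, ours determines $\nu$ itself and not only its null sets. Suppose $x^*\ne0$ and $\mu_{x^*}=\mu_{-x^*}$, so that $\varphi=(x_0^*+r)^+=(-x_0^*+r')^+$. Where $\varphi>0$ we have $2\varphi=r+r'$. Hence $r+r'>0$, and then $\varphi>0$ almost everywhere. So $\varphi$ is constant and $\mu_{x^*}=\|x^*\|^2\nu$. The constant function $1$ is such a vector. Distinct probability measures on $(\Omega,\Sigma)$ therefore give spectral measures that no linear isometry carries into one another.

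Two limits of these results should be stated. First, Theorem 1 is a classification up to isomorphism. For a given norm, condition (10) is necessary for a continuous resolution, and an isometric splitting $\ell_2\oplus_2Y$ is sufficient. I have not found an isometric condition that is both.

Second, our families reach $J^{-1}$, and Theorem 5 needs this. A Gaussian sequence spans an isometric copy of Hilbert space in $L_p$. By (2), any nested family of its closed subspaces gives an increasing family of projectors in the usual norm of $L_p$. By Theorem 6(b), when $p\ne2$ no infinite family of this kind is part of a resolution.

## REFERENCES

1. Ya. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 1996, 15–50.
2. E. Asplund, Averaged norms, *Israel J. Math.* 5 (1967), 227–233.
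3. H. H. Bauschke, M. N. Bui and X. Wang, On sums and convex combinations of projectors onto convex sets, *J. Approx. Theory* 242 (2019), 31–57; arXiv:1802.02287.
4. E. Behrends et al., *$L^p$-Structure in Real Banach Spaces*, Lecture Notes in Math. 613, Springer, 1977.
5. H. Brezis and E. Lieb, A relation between pointwise convergence of functions and convergence of functionals, *Proc. Amer. Math. Soc.* 88 (1983), 486–490.
6. P. L. Combettes and N. N. Reyes, Moreau's decomposition in Banach spaces, *Math. Program.* 139 (2013), 103–114; arXiv:1103.3178.
7. M. I. Kadec and A. Pełczyński, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, *Studia Math.* 21 (1962), 161–176.
8. J.-L. Krivine and B. Maurey, Espaces de Banach stables, *Israel J. Math.* 39 (1981), 273–295.
9. J. Lindenstrauss, On nonseparable reflexive Banach spaces, *Bull. Amer. Math. Soc.* 72 (1966), 967–970.
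10. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, 1977.
11. J.-J. Moreau, Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, *C. R. Acad. Sci. Paris* 255 (1962), 238–240.
12. E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 237–424.
13. E. H. Zarantonello, *Projectors on convex sets in reflexive Banach spaces*, Technical Summary Report 1768, Mathematics Research Center, University of Wisconsin–Madison, 1977.
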